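# Exact Privacy Knapsack: Budget Scheduling Without Accounting Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy scheduler chooses which tasks may spend a finite differential privacy (DP) budget. Existing schedulers use additive accountants, which overestimate the privacy loss, and the exact loss is #P-hard to compute. We ask how well one can schedule against the exact loss without ever exceeding the budget. For any fixed number of data blocks, we show that: (1) tasks described by parameters $(\epsilon_i,\delta_i)$ admit a polynomial-time approximation scheme under optimal composition; (2) for tasks described by full privacy loss distributions and a fixed budget, the approximation threshold is exactly $1/2$, while unit weights admit an approximation scheme; and (3) when $\delta$ is part of the input, scheduling $n$ such tasks on one block is NP-hard to approximate within a factor $n^{1-\gamma}$, for every $\gamma>0$.

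## 1 Introduction

An organization that runs many DP tasks on the same data must choose which ones receive its privacy budget. Its efficiency depends on an *accountant*, which decides whether a set of tasks fits, and on a *scheduler*, which searches among the sets that fit.

Tholoniat et al. [1] formulated this search as the *privacy knapsack* problem and proposed the DPack scheduler. They treat basic composition and Rényi DP (RDP), and give a fully polynomial-time approximation scheme (FPTAS) for one data block. Both accountants reject some allocations that are private. A footnote in [1] sets aside tighter composition of $(\epsilon,\delta)$ guarantees as too complex for a scheduler. Indeed, computing the optimal composition of a given set of tasks is #P-complete [5].

This paper asks *what becomes of privacy knapsack when the accountant is exact*. We require a private output and compare it with the best private allocation. An approximate accountant with a safety margin does not settle this question, because the margin may exclude every good allocation.

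The answer depends on how tasks describe their demands. Below, $\eta,\gamma>0$ are arbitrary constants and the number of blocks is fixed.

| Demands | Budget | Polynomial-time ratio | Hardness, on one block |
|---|---|---|---|
| $(\epsilon_i,\delta_i)$ parameters | input | $1-\eta$ | no $f(\eta)\cdot\mathrm{poly}$ scheme unless FPT = W[1] |
| Loss distributions, unit weights | fixed | $1-\eta$ | |
| Loss distributions | fixed | $1/2-\eta$ | $1/2+\eta$ is NP-hard |
| Loss distributions | $\delta$ in the input | $1/n$ (best single task) | $n^{\gamma-1}$ is NP-hard |

Accounting and scheduling are thus hard for different reasons. In the first row, accounting is #P-hard, yet we schedule almost optimally. On the hard instances of the last row, feasibility is easy to check, yet a single block encodes maximum independent set.

§2 gives background. §3 states the results and develops the two algorithms. §4 discusses their scope, §5 covers related work, and §6 concludes. Appendix A contains the remaining proofs.

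## 2 Background

### 2.1 Threat Model

As in [1], a trusted curator holds data split into $m$ disjoint blocks. An adversary sees the outputs of all scheduled tasks. These outputs must jointly satisfy $(\epsilon,\delta)$-DP on each block. We study the offline problem, where demands and weights are public and are known before any task runs.

### 2.2 DP Background

**Privacy profiles.** A *pair* $M=(P,Q)$ consists of two distributions on a finite set. Its privacy loss is $L=\ln(P/Q)$, and its profile is

$$H_M(t)=\sum_y\big(P(y)-e^tQ(y)\big)_+=\mathbb E_P\big(1-e^{t-L}\big)_+,\qquad t\in\mathbb R.$$

Write $\bar M=(Q,P)$. The pair is $(\epsilon,\delta)$-DP when $H_M(\epsilon)\le\delta$ and $H_{\bar M}(\epsilon)\le\delta$. It is *symmetric* when $H_M=H_{\bar M}$. Composition is the product $\otimes$, and $M^k$ denotes $k$ copies of $M$. The definition gives

$$H_{M\otimes N}(t)=\mathbb E\,H_M(t-L_N),\qquad H_M(t)=1-e^t+e^tH_{\bar M}(-t),\tag{1}$$

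where $L_N$ is drawn under the first distribution of $N$, and $H_M(-\infty)=1$.

We say that $N$ *dominates* $M$, written $M\preceq N$, if $H_M\le H_N$ everywhere. By (1), composition and reversal preserve domination. Every pair dominates the trivial pair $P=Q$, so deleting a task never raises a profile. Describing each mechanism by a dominating pair and taking products is the standard form of exact accounting [6, 7].

**Traditional DP.** Let $\mathsf R(x)$ be randomized response, which reports a secret bit correctly with probability $e^x/(1+e^x)$. Let $\mathsf E(x)$ reveal the bit with probability $1-e^{-x}$ and otherwise output $\bot$. Then

$$1-H_{M\otimes\mathsf E(x)}=e^{-x}(1-H_M).\tag{2}$$

Every $(\epsilon_0,\delta_0)$-DP pair is dominated by

$$\mathsf R(\epsilon_0)\otimes\mathsf E\big(-\ln(1-\delta_0)\big),\tag{3}$$

which is itself $(\epsilon_0,\delta_0)$-DP ([4]; see also [5, Lemma 3.2]). *Optimal composition* means composing the pairs (3). It follows from (2) and (3) that both families $\mathsf M\in\{\mathsf R,\mathsf E\}$ satisfy

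$$\mathsf M(x)\preceq\mathsf M(y)\ \text{ for }x\le y,\qquad \mathsf M(x)\otimes\mathsf M(y)\preceq\mathsf M(x+y).\tag{4}$$

### 2.3 Privacy Scheduling Background

There are $n$ tasks with weights $w_i>0$. An *allocation* is a set $S$ of tasks, and its efficiency is $w(S)=\sum_{i\in S}w_i$. Under basic composition, each block imposes linear constraints on $S$. Under RDP, each block requires at least one of several linear constraints to hold [1]. Exact composition has neither form.

## 3 Privacy Scheduling Under Exact Composition

**The exact privacy knapsack problem.** Task $i$ declares a pair $M_{ij}$ for block $j$, which is trivial if the task does not use that block. The problem is

$$\max_S\ w(S)\quad\text{subject to}\quad \bigotimes_{i\in S}M_{ij}\ \text{ being }(\epsilon,\delta)\text{-DP for every }j\in[m].$$

Weights, probabilities, $\delta$ and $e^\epsilon$ are rationals written in binary. An algorithm has *ratio* $\rho$ if it always returns a feasible allocation of weight at least $\rho\cdot\mathrm{OPT}$. All our algorithms are deterministic.

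### 3.1 Exact Scheduling with Traditional DP

A *traditional task* declares parameters $(\epsilon_{ij},\delta_{ij})$ for each block, with $e^{\epsilon_{ij}}$ and $\delta_{ij}<1$ rational. Its pairs are given by (3).

**Property 1.** *For every fixed $m$ and $\eta>0$, exact privacy knapsack with traditional tasks has a polynomial-time algorithm with ratio $1-\eta$. The budget is part of the input.*

**Property 2.** *Unless FPT = W[1], no scheme achieves this in time $f(\eta)\cdot\mathrm{poly}(\text{input size})$, even for $m=1$.*

We prove Property 1 in §3.3 and Property 2 in Appendix A.

### 3.2 Exact Scheduling with Loss Distributions

Now let the pairs be arbitrary probability tables. The single-block FPTAS of [1] has no counterpart in this setting.

**Property 3.** *Fix $\epsilon>0$ and $\gamma\in(0,1/2)$. With $\delta$ in the input, ratio $n^{\gamma-1}$ is NP-hard. This holds with one block, unit weights, symmetric $(\epsilon,0)$-DP tasks and $\delta\ge2^{-n^\gamma}$. It holds even if the output need only be $(\epsilon,n\delta)$-DP.*

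Fixing the budget produces a sharp threshold.

**Property 4.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. For every $\eta>0$, ratio $1/2+\eta$ is NP-hard, even for $m=1$.*

**Property 5.** *Fix $m$, $\epsilon>0$ and $0<\delta<1-e^{-\epsilon}$. For every $\eta>0$, ratio $1/2-\eta$ is achievable in polynomial time. With unit weights, so is ratio $1-\eta$.*

We prove Property 5 in §3.4 and the hardness results in Appendix A.

### 3.3 Algorithm for Traditional Tasks

The algorithm never computes the composition of the large allocations it considers. For each allocation $S^*$, it instead finds an almost equally valuable allocation $S$ and an easily evaluated *certificate*. The certificate lies between $S$ and $S^*$ in the domination order.

Evaluating a certificate requires rounding demands up. The next property pays for this rounding with a small fraction of the tasks, at every point of the profile at once.

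**Property 6.** *For every integer $k\ge1$ there is a rational $\beta\in(0,1]$ such that, for all $x>0$ and $\mathsf M\in\{\mathsf R,\mathsf E\}$,*

$$\mathsf M((1+\beta)x)^k\preceq\mathsf M(x)^{k+2}.$$

One extra copy would not suffice: $\mathsf R(x)$ and $\mathsf R(x)^2$ have the same profile at $t=0$. We also need a routine rounding statement. Both proofs are in Appendix A.

**Property 7.** *Consider constraints $|S\cap I_q|\le C_q$, with positive integer caps satisfying $\sum_q1/C_q\le\eta^3$. In polynomial time one can find a set that obeys them and has weight at least $(1-\eta)^2$ times the optimum of the linear relaxation.*

**Coordinates and constants.** Each block has an $\mathsf R$-coordinate and an $\mathsf E$-coordinate, giving $d=2m$ coordinates. In each coordinate, a task has a *value* $x\ge0$ with $e^x$ rational, and contributes $\mathsf M(x)$. Take a rational $\eta\le1/6$, let $k=\lceil2/\eta\rceil$, and take $\beta$ from Property 6. Define

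$$u_0=\lceil2d/\eta^4\rceil,\qquad u_c=\lceil(1+\eta)u_{c-1}\rceil,\qquad g=(k+2)u_0+1,\qquad h=\lceil dg/\eta\rceil,$$

$$C_c=k(u_0+\dots+u_{c-1}),\qquad r_c=(k+2)(u_1+\dots+u_c),$$

with $C_0=r_0=0$. Since $(1+\eta)u_{c-1}\le u_c\le(1+2\eta)u_{c-1}$, we have

$$(1-3\eta)r_c\le C_c,\qquad d\sum_{c\ge1}1/C_c\le\eta^3.\tag{5}$$

Constants hidden by $O(\cdot)$ in this subsection depend on $m$ and $\eta$.

**Templates.** Fix a coordinate and a *ceiling* $a>0$, chosen among the task values. Choose a step $s\in[\beta a/(8n),\beta a/(4n)]$ such that $e^s$ is a rational of polynomial length. The *grid* consists of the numbers $s\lceil(1+\beta/2)^p\rceil$, $p=0,1,\dots$, that are at most $2a$. It has $O(\log n)$ points, each an integer multiple of $s$ by a factor $O(n)$. Rounding $x\in[a/n,a]$ up to the grid gives at most $(1+\beta/2)x+s\le(1+\beta)x$.

A *template* consists of the ceiling and grid points $t_0\ge\dots\ge t_{z-1}$, where $z\ge1$, $t_0\ge a$ and $r_{z-1}\le n$. Put $t_z=a/n$. The template defines:

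- the pair $\ \mathsf M(a)\otimes\bigotimes_{c=0}^{z-1}\mathsf M(t_c)^{ku_c}$;
- for each $c=1,\dots,z$, the cap "at most $C_c$ chosen tasks have value above $t_c$".

For ceiling $a=0$, the template has the trivial pair and no caps.

**Algorithm 1.**

1. List every allocation of at most $dh$ tasks, with its own composition as its certificate.
2. For every set $F'$ of at most $dh$ tasks and every choice of one template per coordinate:
   - Take the tasks outside $F'$ that respect all ceilings. Apply Property 7 to them with all the caps, as (5) permits, and obtain $R$.
   - List $F'\cup R$. Its certificate on a block is the composition of $F'$ with that block's two template pairs.
3. Return the heaviest listed allocation whose certificates are all $(\epsilon,\delta)$-DP.

*Proof of Property 1.*

*Running time.* For a given ceiling, a template is a monotone sequence of length $O(\log n)$ over $O(\log n)$ grid points. There are $2^{O(\log n)}$ such sequences, so the list has polynomial size.

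A certificate has constantly many arbitrary factors and $O(n)$ grid factors. The $\mathsf E$-factors are handled by (2). The total loss of the grid $\mathsf R$-factors takes $O(n^2)$ values, all multiples of $s$. Convolution computes its distribution with rationals of polynomial length. Step 3 is therefore exact and takes polynomial time.

*Feasibility.* In one coordinate, sort $R$ by decreasing value. For $0\le c<z$, the ceiling and caps ensure that the tasks with ranks in $(C_c,C_{c+1}]$ have values at most $t_c$. There are at most $ku_c$ of them. Tasks after rank $C_z$ have values at most $a/n$, so by (4) they are jointly dominated by $\mathsf M(a)$. Hence every certificate dominates its allocation.

*Efficiency.* Let $S^*$ be optimal. By Step 1 we may assume $|S^*|>dh$. In each coordinate, select the $h$ tasks of $S^*$ with the largest values, let the ceiling $a$ be the smallest selected value, and mark the $g$ lightest selected tasks. Let $F$ be the set of tasks selected in some coordinate and $D$ the set marked in some coordinate. Then

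$$w(D)\le(dg/h)\,w(S^*)\le\eta\,w(S^*).$$

Put $F'=F\setminus D$ and $R^*=S^*\setminus F$. The tasks of $R^*$ respect all ceilings.

Consider a coordinate with $a>0$. Let $y_1\ge y_2\ge\cdots$ be the values of $R^*$, padded with zeros. Let $z\ge1$ be the least index with $y_{r_z}\le a/n$. Round $a$ up to the grid to get $t_0$, and round $y_{r_c}$ up to get $t_c$ for $1\le c<z$. This is a template.

For $1\le c<z$, the $(k+2)u_c$ tasks with ranks in $(r_{c-1},r_c]$ have values at least $t_c/(1+\beta)$. By Property 6, they dominate $\mathsf M(t_c)^{ku_c}$. Likewise, the $g$ tasks marked in this coordinate dominate $\mathsf M(a)\otimes\mathsf M(t_0)^{ku_0}$. These groups are disjoint from each other and from $F'$. So $S^*$ dominates the resulting certificates, and they pass Step 3.

For $1\le c\le z$, fewer than $r_c$ tasks of $R^*$ have value above $t_c$. By (5), the vector $(1-3\eta)\mathbf 1_{R^*}$ satisfies every cap. Property 7 gives $w(R)\ge(1-5\eta)w(R^*)$, and hence $w(F'\cup R)\ge(1-6\eta)w(S^*)$. Rescaling $\eta$ completes the proof. ∎

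Steps 1 and 2 never read the budget. A single polynomial-size list thus contains a near-optimal allocation for every budget.

### 3.4 Algorithm for a Fixed Budget

Fix $m,\epsilon,\delta$ as in Property 5, and fix $\delta_1$ with $\delta<\delta_1<1-e^{-\epsilon}$. Each block gives two constraints, one per orientation of its pair. We write these $2m$ constraints as $H_\ell(S)\le\delta$. The algorithm first finds an allocation that is slightly over budget, and then repairs it.

**Rényi orders below one.** The first step tracks finitely many orders in $(0,1)$.

**Property 8.** *For every fixed $\kappa>0$ there are polynomial-time computable estimates with $|\hat H_\ell(S)-H_\ell(S)|\le\kappa$, such that a heaviest $S$ with all $\hat H_\ell(S)\le\delta+\kappa$ can be found in polynomial time.*

*Proof.* The functions $e^{\alpha u}/(1+e^u)$, for rational $\alpha\in(0,1)$, span a dense subspace of $C_0(\mathbb R)$. To see this, suppose a finite signed measure $\mu$ annihilates them. Then $\int e^{\alpha u}(1+e^u)^{-1}d\mu(u)$ is analytic on $0<\operatorname{Re}\alpha<1$ and vanishes identically. Fourier uniqueness on the line $\operatorname{Re}\alpha=1/2$ gives $\mu=0$.

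Approximate $\min(e^u,e^\epsilon)/(1+e^u)$ in this span and substitute $u=\ln(p/q)$. We obtain finitely many orders $\alpha$ and rational constants $b_\alpha$ such that

$$\Big|\min(p,e^\epsilon q)-\sum_\alpha b_\alpha p^\alpha q^{1-\alpha}\Big|\le\frac\kappa4(p+q)\qquad\text{for all }p,q\ge0.$$

Let $A_\alpha(M)=\sum_yP(y)^\alpha Q(y)^{1-\alpha}$. Summing over outcomes shows that $H_M(\epsilon)$ is within $\kappa/2$ of $1-\sum_\alpha b_\alpha A_\alpha(M)$.

Each $A_\alpha$ lies in $[0,1]$ and multiplies under composition. Process the tasks in order, track these products for all $\alpha$ and $\ell$, and round after each step to a sufficiently fine grid of mesh $\Theta(1/n)$. Multiplication by a number in $[0,1]$ does not amplify errors, so the final state determines estimates within $\kappa$. There are polynomially many states. A dynamic program keeps the heaviest allocation reaching each one. ∎

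**Repair.** Deleting tasks can leave $H_\ell$ unchanged. The next property shows that some small deletion always makes definite progress.

**Property 9.** *For every $r$ there is $\kappa_0>0$, depending only on $r,\epsilon,\delta,\delta_1$, such that the following holds. If $M=M_1\otimes\dots\otimes M_r$ has $H_M(\epsilon)\ge\delta/2$ and $H_{\bar M}(\epsilon)\le\delta_1$, then deleting at most two factors lowers $H_M(\epsilon)$ by at least $\kappa_0$.*

*Proof.* Write $M=(P,Q)$ and $L=L_1+\dots+L_r$. Choose $c\in(0,\delta/4]$ with $1-e^{c-\epsilon}>\delta_1$. Since $H_M(\epsilon)\le c+P(L\ge\epsilon+c)$, we have $P(L\ge\epsilon+c)\ge\delta/4$. Also $Q(L\le\epsilon-c)\ge1-e^{c-\epsilon}$, so the bound on $H_{\bar M}$ gives

$$P(L\le\epsilon-c)\ge\pi:=e^{-\epsilon}(1-e^{c-\epsilon}-\delta_1)>0.$$

Draw $Y,Y'$ independently from $P$. With probability at least $\pi\delta/4$, both $L(Y)\ge\epsilon+c$ and $L(Y')\le\epsilon-c$. Put $\theta=c/(4r)$. On this event, consider the indices $a$ with $L_a(Y_a)\ge L_a(Y'_a)+2\theta$, and replace $Y_a$ by $Y'_a$ for these indices one at a time.

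The final loss is at most $\epsilon-c+2r\theta\le\epsilon-\theta$. Once the loss is finite, each step lowers it by at least $2\theta$. So the last hybrid with loss at least $\epsilon+\theta$ is followed, within two steps, by one with loss at most $\epsilon-\theta$.

For $J\subseteq[r]$, let $Y^J$ be $Y$ with the entries in $J$ taken from $Y'$. There are $3^r$ nested pairs of subsets. Hence some fixed $J\subseteq J'$ with $|J'\setminus J|\le2$ satisfy

$$\Pr\big[L(Y^J)\ge\epsilon+\theta,\ \ L(Y^{J'})\le\epsilon-\theta\big]\ge\pi':=3^{-r}\pi\delta/4.\tag{6}$$

Delete the factors in $J'\setminus J$ to obtain $M'$. Let $\phi$ be the indicator that the loss of $M'$ exceeds $\epsilon$. Then $H_{M'}(\epsilon)=\sum_y\phi(y)(P(y)-e^\epsilon Q(y))$, so

$$H_M(\epsilon)-H_{M'}(\epsilon)\ge\mathbb E_P\Big[\,|1-e^{\epsilon-L}|\cdot\mathbf 1\{\phi\ne\mathbf 1_{L>\epsilon}\}\Big].$$

We have $\phi(Y^J)=\phi(Y^{J'})$. On the event in (6), $\phi$ therefore disagrees with $\mathbf 1_{L>\epsilon}$ at one of these two points, where $|L-\epsilon|\ge\theta$. Each point has law $P$. The expectation is thus at least $\kappa_0:=(1-e^{-\theta})\pi'/2$. ∎

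**Algorithm 2.** Let $r=\lceil4m/\eta\rceil$, and take a positive rational $\kappa\le\min(\kappa_0,\delta,\delta_1-\delta)/4$.

1. Check every allocation of at most $r$ tasks exactly, and keep the feasible ones.
2. For each task weight $\omega$:
   - Apply Property 8 to the tasks of weight at most $\omega$, and obtain $S$.
   - Split $S$ into $r$ groups by adding each task to the currently lightest group.
   - Keep every union of groups whose estimates are all at most $\delta-\kappa$.
3. Return the heaviest allocation kept.

*Proof of Property 5.* The running time is polynomial, and every allocation kept is feasible.

Fix $\omega$, and let $\mathrm{OPT}_\omega$ be the optimum over tasks of weight at most $\omega$. The set $S$ has $w(S)\ge\mathrm{OPT}_\omega$ and all $H_\ell(S)\le\delta+2\kappa\le\delta_1$. Visit the $2m$ constraints in turn. If the current value exceeds $\delta-2\kappa\ge\delta/2$, Property 9 deletes at most two groups and brings it to at most $\delta-2\kappa$. Groups already deleted count as trivial factors, and later deletions never raise a value.

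The resulting union is kept. Each group weighs at most $w(S)/r+\omega$, so the union weighs at least

$$(1-\eta)\mathrm{OPT}_\omega-4m\omega.\tag{7}$$

If an optimal allocation has at most $r$ tasks, Step 1 finds it. Otherwise, let $F$ be its $r$ heaviest tasks and let $\omega$ be the smallest weight in $F$. Then $4m\omega\le\eta\,\mathrm{OPT}$ and $\mathrm{OPT}_\omega\ge\mathrm{OPT}-w(F)$. Step 1 keeps $F$. The sum of $w(F)$ and (7) is at least $(1-2\eta)\mathrm{OPT}$, which gives ratio $1/2-\eta$.

With unit weights, $\mathrm{OPT}_\omega=\mathrm{OPT}$, so (7) alone gives ratio $1-2\eta$. Rescaling $\eta$ completes the proof. ∎

## 4 Applicability

These results classify what is possible in polynomial time. The exponents grow quickly with $m$ and $1/\eta$, and we have not implemented the algorithms.

The lower bounds apply to every polynomial-time scheduler that enforces the budget, whichever accountant it uses. They rely on specially built mechanisms, and do not establish hardness for Laplace or subsampled Gaussian workloads. Our algorithms cover such mechanisms through their $(\epsilon_i,\delta_i)$ parameters or through finite dominating pairs [8].

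The threshold $1/2$ is the cost of enforcing the budget strictly. By Property 8, any fixed additive violation of $\delta$ allows the full optimal weight.

Finally, the offline assumption matters. Exact composition can be invalid when demands depend on earlier outputs [12, 13].

## 5 Related Work

**Privacy scheduling.** PrivateKube [2] allocates budget fairly. DPack [1] and Cohere [3] optimize efficiency under RDP accounting. To our knowledge, no earlier work gives approximation guarantees against the exact optimum.

**Exact accounting.** Kairouz, Oh and Viswanath [4] and Murtagh and Vadhan [5] characterize optimal composition. The latter also approximate it for a given set of tasks by rounding to a lattice, at a small cost in both $\epsilon$ and $\delta$. Our certificates use a lattice too, but Property 6 moves the entire cost of rounding into the objective.

**Chance-constrained knapsack.** In this related problem, independent nonnegative sizes may overflow a capacity with probability at most $\delta$. Kleinberg, Rabani and Tardos [14] give an $O(\log(1/\delta))$-approximation without violation for scaled Bernoulli sizes. Li and Yuan [15] handle general sizes by relaxing both the capacity and the probability. De [16] keeps the capacity exact for several families of sizes, but relaxes the probability. Our algorithms relax neither privacy parameter.

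**Borrowed techniques.** Templates adapt geometric grouping [19] and the enumeration of logarithmically many classes in [20]. Property 7 uses Raghavan's derandomization method [21]. Property 8 combines Le Cam's Hellinger transform [18] with the exponential-sum method of Li and Deshpande [17]. The reductions use standard digit encodings and graph products [22]. The new ingredients are Properties 6 and 9 and the construction in Property 10 below.

## 6 Conclusions

The #P-hardness of optimal composition does not prevent near-optimal scheduling under it. Full loss distributions pose a different obstacle: one block can encode arbitrary conflicts between tasks. At a fixed budget this costs exactly a factor of two, and for small $\delta$ it costs almost a factor of $n$. Whether Property 1 extends to the exact profiles of subsampled Gaussian tasks remains open.

## Appendix A: Formal Proofs

### A.1 Traditional Tasks

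*Proof of Property 6.* Let $X=6(k+1)$ and $c=e^{-2X}(2e^X)^{-k}/4$. Take a positive rational $\beta\le c/(2k+2)$ and put $y=(1+\beta)x$. For $\mathsf E$, the claim follows from (2), because $ky\le(k+2)x$.

For $\mathsf R$, write $H_{j,x}$ for the profile of $\mathsf R(x)^j$. By symmetry and (1), it suffices to consider $t\ge0$. Since $H_{k,y}(t)=0$ for $t\ge ky$, assume $0\le t<ky\le(k+1)x$.

*Case $x\ge X$.* Every outcome of $\mathsf R(x)^j$ has $\sqrt{PQ}=(2\cosh(x/2))^{-j}$. Summing over its $2^j$ outcomes,

$$1-H_{j,x}(t)=\sum\min(P,e^tQ)=\frac{e^{t/2}}{(2\cosh(x/2))^j}\sum e^{-|L-t|/2}.$$

The losses of $\mathsf R(y)^k$ run from $-ky$ to $ky$ in steps of $2y$, so one of them is within $y$ of $t$. Hence

$$1-H_{k,y}(t)\ge2^{-k}e^{t/2-(k+1)y/2},\qquad 1-H_{k+2,x}(t)\le2^{k+2}e^{t/2-(k+2)x/2}.$$

Since $(k+1)y\le(k+3/2)x$, the first bound divided by the second is at least $2^{-2k-2}e^{x/4}\ge1$.

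*Case $x\le X$.* Let $G(u)=H_{2,x}(u)-(1-e^u)_+$, which is nonnegative. For $0\le u\le x$, the outcome with loss $2x$ gives $G(u)\ge(1-e^{-x})/4$, and (1) gives $G(-u)=e^{-u}G(u)$. Thus $G\ge xe^{-2X}/4$ on $[-x,x]$.

Some outcome of $\mathsf R(x)^k$ has loss $L$ within $x$ of $t$, and its probability is at least $(2e^X)^{-k}$. By (1),

$$H_{k+2,x}(t)-H_{k,x}(t)=\mathbb E\,G(t-L)\ge cx.$$

Now couple the responses of $\mathsf R(x)^k$ and $\mathsf R(y)^k$ so that they differ with probability at most $k(y-x)/4$. When they agree, their losses differ by at most $k(y-x)$. The function $(1-e^{t-L})_+$ is 1-Lipschitz in $L$ and lies in $[0,1]$. Therefore

$$H_{k,y}(t)-H_{k,x}(t)\le2k\beta x\le cx.$$

The last two displays give the claim. ∎

*Proof of Property 7.* Let $\xi\in[0,1]^n$ solve the relaxation, with value $V$. If $V=0$, return the empty set. Otherwise, draw independent bits $X_i$ with means $(1-\eta)\xi_i$. Let $Y_{qi}=\sum_{i'\in I_q\setminus\{i\}}X_{i'}$. Its mean $\mu_{qi}$ is at most $(1-\eta)C_q$, and its variance is at most $C_q$. Define

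$$\Phi=\sum_iw_iX_i\Big(1-\sum_q\frac{(Y_{qi}-\mu_{qi})^2}{\eta^2C_q^2}\Big).$$

Since $X_i$ is independent of $Y_{qi}$, we have $\mathbb E\Phi\ge(1-\eta)^2V$. If cap $q$ is violated, then $Y_{qi}\ge C_q$ for every $i$, so $\Phi\le0$. We always have $\Phi\le\sum_iw_iX_i$. Because $\Phi$ is a cubic polynomial, the method of conditional expectations finds an assignment with $\Phi\ge\mathbb E\Phi>0$ in polynomial time. ∎

*Proof of Property 2.* Unless FPT = W[1], two-dimensional knapsack has no $(1-\eta)$-approximation scheme running in time $f(\eta)\cdot\mathrm{poly}$ [9]. Take an instance with nonnegative integer sizes $(a_i,b_i)$ and integer capacities $(A,B)$, and keep its weights. Put

$$Z=1+A+B+\sum_i(a_i+b_i),\qquad u=\frac1{4Z^2},\qquad v=\frac{2^{-n}u}{4Z},$$

$$e^{\epsilon_i}=1+a_iu,\qquad\delta_i=b_iv,\qquad e^\epsilon=1+(A+\tfrac12)u,\qquad\delta=Bv.$$

Let $a(S),b(S)$ be the total sizes of $S$, and let $H_S$ be its profile. Then

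$$1+a(S)u\le\prod_{i\in S}e^{\epsilon_i}\le1+(a(S)+\tfrac14)u.$$

If $a(S)>A$, the outcome in which every response is correct gives $H_S(\epsilon)\ge2^{-n}u/4>\delta$.

If $a(S)\le A$, then $\sum_{i\in S}\epsilon_i\le\epsilon$, so (2) gives $H_S(\epsilon)=1-\prod_{i\in S}(1-b_iv)$. This lies between $b(S)v-Z^2v^2$ and $b(S)v$. Since $Z^2v<1$, it is at most $\delta$ exactly when $b(S)\le B$. The two problems thus have the same feasible sets. ∎

### A.2 General Loss Distributions

A vertex set of a hypergraph is *independent* if it contains no edge.

**Property 10.** *Fix $\epsilon>0$ and $k\ge2$. Take a $k$-uniform hypergraph with $K\ge1$ edges, and vertex sets $U_1,\dots,U_n$ that each meet every edge in at most one vertex. In polynomial time one can construct $n$ symmetric $(\epsilon,0)$-DP tasks and a number $\delta'<1/n$ such that*

$$H_S(\epsilon)\le\delta'\ \text{ if }\bigcup_{i\in S}U_i\text{ is independent},\qquad H_S(\epsilon)>n\delta'\ \text{ otherwise}.$$

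*Moreover, $\log(1/\delta')=O(K^{2k}\log(2nK))$.*

*Proof.* Number the edges $1,\dots,K$, and let $v_{j,1},\dots,v_{j,k}$ be the vertices of edge $j$. Put $B=kK+1$. Give the *label* $(j,p)$ the size

$$a_{j,p}=B^{2k-1}+B^{p-1}+jB^{k+p-1}\mathbf 1_{p<k}+(K-j)B^{k+p-2}\mathbf 1_{p>1}.$$

The sum $T=\sum_pa_{j,p}$ does not depend on $j$, and $T<(k+1)B^{2k-1}$. So any $k+1$ labels have total size above $T$.

Adding at most $k$ sizes causes no carries in base $B$. If their sum is $T$, the lowest $k$ digits force one label for each position $p$. The next $k-1$ digits force consecutive positions to have the same $j$. Hence *a multiset of labels has total size $T$ exactly when it consists of the $k$ labels of one edge*.

Choose $s\in[\epsilon/(T-\frac12),\,\epsilon/(T-1)]$ such that $e^s$ is a rational of length $O(\log T)$. Put $\rho=2^{-k}(1-e^{-s/2})$ and $N=(nK+1)^{k+1}$. Choose an integer $\Lambda>nN/\rho$ that is bounded by a polynomial in $nK$, and let $\delta'=N\Lambda^{-T-1}$.

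Task $i$ owns the labels $(j,p)$ with $v_{j,p}\in U_i$, of which there are at most $K<\Lambda$. Independently of the data, it *fires* at most one of them, choosing $(j,p)$ with probability $\Lambda^{-a_{j,p}}$. It then outputs that label and the result of $\mathsf R(sa_{j,p})$. If it fires nothing, it outputs $\bot$. The task is symmetric, and it is $(\epsilon,0)$-DP because $sa_{j,p}\le s(T-1)\le\epsilon$. All probabilities have polynomial length.

Suppose the union is independent. A loss above $\epsilon$ requires the fired labels to have total size at least $T$, and size exactly $T$ is impossible. So some collection of at most $k+1$ fired (task, label) pairs has size at least $T+1$. There are at most $N$ such collections, and each fires with probability at most $\Lambda^{-T-1}$. Thus $H_S(\epsilon)\le\delta'$.

Suppose instead that the union contains an edge. Then $k$ distinct tasks of $S$ own its respective labels. With probability at least $2^{-k}\Lambda^{-T}$, these tasks fire those labels and all respond correctly. Their loss is then $sT\ge\epsilon+s/2$. Adding the other tasks cannot lower the profile, so $H_S(\epsilon)\ge\rho\Lambda^{-T}>n\delta'$.

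Finally, $n\delta'<\rho\Lambda^{-T}<1$ and $\log(1/\delta')\le(T+1)\log\Lambda$, which give the bounds on $\delta'$. ∎

*Proof of Property 3.* It is NP-hard to approximate the maximum independent set of a $\nu$-vertex graph within a factor $\nu^{1-\gamma}$ [10]. Take a graph with at least one edge and independence number $I$, and fix a large constant $t$.

Create one set $U_i$ for each $t$-tuple of vertices, with repetition allowed, whose entries form an independent set. The number $n$ of these tuples satisfies $I^t\le n\le\nu^t$. If $n<\nu^{t/2}$, then $I<\sqrt\nu$, and a single vertex is already a good enough approximation.

Otherwise, apply Property 10 with $k=2$ and set $\delta=\delta'$. Then $\log_2(1/\delta)=O(\nu^8\log n)\le n^\gamma$ for $t\ge20/\gamma$ and large $\nu$. The tuples from a maximum independent set form a feasible allocation, so $\mathrm{OPT}\ge I^t$.

Consider an $(\epsilon,n\delta)$-DP allocation with at least $n^{\gamma-1}\mathrm{OPT}\ge(I/\nu^{1-\gamma})^t$ tasks. The union of its sets $U_i$ is independent, and it has at least $I/\nu^{1-\gamma}$ vertices. ∎

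*Proof of Property 4.* We use the gap theorem of [11]. For every $k\ge3$ and small $\gamma>0$, given a $k$-uniform hypergraph with vertex weights summing to 1, it is NP-hard to distinguish these two cases:

- some independent set has weight at least $1-\frac1{k-1}-\gamma$;
- every independent set has weight at most $\gamma$.

Apply Property 10 with one singleton $U_i$ per vertex, and give each task the weight of its vertex. We may assume $n\ge1/\delta$, so that $\delta'<\delta$. Add one task $\mathsf E(x)$ of weight 1, where $e^{-x}=(1-\delta)/(1-\delta')$.

By (2), an allocation containing the added task is feasible exactly when its other tasks have profile at most $\delta'$ at $\epsilon$. This happens exactly when they form an independent set. An allocation without the added task weighs at most 1.

So $\mathrm{OPT}\ge2-\frac1{k-1}-\gamma$ in the first case, and $\mathrm{OPT}\le1+\gamma$ in the second. For large $k$ and small $\gamma$, an algorithm with ratio $1/2+\eta$ distinguishes them. ∎
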